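# Functional Canonical Correlation via Principal Components of a Single Process

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of He, Müller and Wang on the existence of canonical correlations and square integrable weight functions for a pair of square integrable stochastic processes. Their summability condition makes two regression operators bounded, and boundedness is all that the proof requires. Under this weaker condition, the best linear predictor of the standardized second process from the first is itself a square integrable process. Its principal components are the canonical variables of the first process, up to scale, and the weight functions are obtained by applying the two bounded operators.

*Key words:* Canonical correlation, covariance operator, functional data analysis, Karhunen-Loève expansion, reduced rank regression

## 1. Introduction

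When two curves are recorded for each subject in a study, one often wants to know which features of the first curve are most closely tied to features of the second. For random vectors, this question is answered by canonical correlation analysis (Hotelling, 1936). For random functions, the classical solution calls for inverses of compact covariance operators. Sample versions must therefore be regularized (Leurgans, Moyeed and Silverman, 1993), and even in the population the maximal correlation need not be attained by square integrable weight functions.

The basic existence result is Theorem 4.8 of He, Müller and Wang (2003), hereafter HMW. It asserts that the classical solution remains valid if two series built from the principal component scores converge. HMW establish the domain of the cross-correlation operator, extend it to a Hilbert-Schmidt operator, form its singular system, and then show by a further estimate that the singular functions can be transformed back into weight functions. For optimality and orthogonality they refer to He, Müller and Wang (2000). Yamamoto and Terada (2026) organize a multiple-set analogue in similar stages. A second approach, developed by Eubank and Hsing (2008), rests on the singular value decomposition of an operator between reproducing kernel Hilbert spaces; see also Huang and Renaut (2015) and the comparison in King (2015). It produces canonical variables in the closed linear spans of the processes, and square integrability of the weights remains a separate question.

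Our starting point is the multivariate fact that canonical analysis is a principal component analysis of fitted values, once the response has been standardized. This belongs to the theory of reduced rank regression (Rao, 1964; Izenman, 1975), whose ideas were used for curve forecasting by Kargin and Onatski (2008). Closest to our argument is Theorem 2.1 of Buenfil and Lila (2024). It pairs a random function with a random vector, assumes that finitely many scores carry all the correlation, and contains the matrix version of our formula for $u_i$. Factorizations of cross-covariance operators through square roots of covariance operators go back to Baker (1973).

In this paper, we show that the regression argument proves the full theorem of HMW when both processes are infinite-dimensional. A standardized infinite-dimensional process is not square integrable, but under the HMW condition its best linear predictor is. The theorem then follows from the Karhunen-Loève expansion of this predictor and the Cauchy-Schwarz inequality. The expansion is the only substantial result we quote, and it is already needed to state the HMW condition.

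Section 2 contains the definitions. The theorem is stated in Section 3, together with an example and a comparison with the earlier argument. Proofs are given in Section 4, and the Karhunen-Loève theorem is recalled in an appendix.

## 2. Canonical correlation for square integrable processes

Let $X$ and $Y$ be jointly distributed random elements of separable real Hilbert spaces $L_2(T_1)$ and $L_2(T_2)$, with $E\|X\|^2<\infty$ and $E\|Y\|^2<\infty$. As only covariances matter, we take both means to be zero. The operator $R_{XY}$ is defined by

$$\langle u,R_{XY}v\rangle=\mathrm{Cov}(\langle u,X\rangle,\langle v,Y\rangle),$$

and $R_{XX}$, $R_{YY}$ are defined in the same way. Write the Karhunen-Loève expansions as

$$X=\sum_i \xi_i\theta_i,\qquad Y=\sum_j\zeta_j\varphi_j,\qquad E\xi_i^2=\lambda_{Xi}>0,\quad E\zeta_j^2=\lambda_{Yj}>0,$$

where either sum may be finite or infinite, and put $c_{ij}=E[\xi_i\zeta_j]$.

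Let $H_1$ and $H_2$ be the closed linear spans of $\{\theta_i\}$ and $\{\varphi_j\}$. Almost surely $X\in H_1$ and $Y\in H_2$, so components of weight functions orthogonal to these spaces have no effect. We therefore work in $H_1$ and $H_2$ throughout. The square roots $S_X=R_{XX}^{1/2}$ and $S_Y=R_{YY}^{1/2}$ are given by

$$S_X\theta_i=\sqrt{\lambda_{Xi}}\,\theta_i,\qquad S_Y\varphi_j=\sqrt{\lambda_{Yj}}\,\varphi_j .$$

They are bounded, self-adjoint and one-to-one, with dense ranges $F_{XX}\subset H_1$ and $F_{YY}\subset H_2$. Their inverses $R_{XX}^{-1/2}$ and $R_{YY}^{-1/2}$ are defined on these ranges. The *cross-correlation operator* is

$$R=R_{XX}^{-1/2}R_{XY}R_{YY}^{-1/2},$$

defined on those elements of $F_{YY}$ for which the composition makes sense.

Canonical components are defined recursively. Call $(u,v)$ *admissible at step $k$* if $\langle u,X\rangle$ and $\langle v,Y\rangle$ have variance one and both are uncorrelated with $U_i$ and $V_i$ for all $i<k$. The $k$-th *canonical correlation* $\rho_k$ is the supremum of $\mathrm{Cov}(\langle u,X\rangle,\langle v,Y\rangle)$ over these pairs. A maximizer $(u_k,v_k)$ is a pair of $k$-th *weight functions*, and $U_k=\langle u_k,X\rangle$, $V_k=\langle v_k,Y\rangle$ are the $k$-th *canonical variables*.

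## 3. Existence of canonical correlations and weight functions

The hypothesis of HMW, their Condition 4.5, is as follows.

**Condition 3.1** The processes $X$ and $Y$ satisfy

$$\sum_{i,j}\frac{c_{ij}^2}{\lambda_{Xi}^2\lambda_{Yj}}<\infty\qquad\text{and}\qquad\sum_{i,j}\frac{c_{ij}^2}{\lambda_{Xi}\lambda_{Yj}^2}<\infty .$$

We need only the following consequence.

**Condition 3.2** There are bounded operators $A:H_2\to H_1$ and $B:H_1\to H_2$ with

$$\langle\theta_i,A\varphi_j\rangle=\frac{c_{ij}}{\lambda_{Xi}\sqrt{\lambda_{Yj}}},\qquad \langle B\theta_i,\varphi_j\rangle=\frac{c_{ij}}{\sqrt{\lambda_{Xi}}\,\lambda_{Yj}},\qquad\text{for all } i,j. \tag{1}$$

Indeed, Condition 3.1 says that both matrices in (1) have square summable entries. Any such matrix $(a_{ij})$ defines a bounded operator, because $\sum_i(\sum_j a_{ij}h_j)^2\le\sum_{i,j}a_{ij}^2\sum_jh_j^2$.

The column $A\varphi_j$ is the coefficient function for the linear regression of the standardized score $\zeta_j/\sqrt{\lambda_{Yj}}$ on $X$. The fitted values of all these regressions form the process

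$$Z=A^*X=\sum_j\langle A\varphi_j,X\rangle\,\varphi_j ,$$

which is square integrable since $\|Z\|\le\|A\|\,\|X\|$.

**Example 3.3** Let $\{\theta_i\}$, $\{\varphi_i\}$ be infinite orthonormal systems, let $\varepsilon_i,\eta_i$, $i\ge1$, be independent standard normal variables, and set

$$\xi_i=\varepsilon_i/i,\qquad \zeta_i=\bigl(r_i\varepsilon_i+(1-r_i^2)^{1/2}\eta_i\bigr)/i,\qquad r_i=1/(i+1).$$

Both matrices in (1) are diagonal, with entries $i/(i+1)$. Hence Condition 3.2 holds and Condition 3.1 fails.

Parts (a)-(e) of the following theorem are the assertions of Theorem 4.8 of HMW.

**Theorem 3.4** *Assume that the square integrable processes $X$ and $Y$ satisfy Condition 3.1, or more generally Condition 3.2. Then $R$ is defined on all of $F_{YY}$ and has a unique bounded extension to $H_2$, again denoted by $R$, and $R^*R$ is the covariance operator of $Z$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the non-zero eigenvalues of $R^*R$, repeated according to multiplicity, let $q_1,q_2,\dots$ be corresponding orthonormal eigenfunctions, and put $p_i=Rq_i/\sqrt{\lambda_i}$. Then, for all $i,j$ indexing these eigenvalues:*

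(a) *$p_i\in F_{XX}$ and $q_i\in F_{YY}$;*

(b) *$\rho_i=\sqrt{\lambda_i}$, and this value is attained by the weight functions $u_i=R_{XX}^{-1/2}p_i$ and $v_i=R_{YY}^{-1/2}q_i$;*

(c) $\mathrm{Corr}(U_i,U_j)=\langle u_i,R_{XX}u_j\rangle=\langle p_i,p_j\rangle=\delta_{ij}$;

(d) $\mathrm{Corr}(V_i,V_j)=\langle v_i,R_{YY}v_j\rangle=\langle q_i,q_j\rangle=\delta_{ij}$;

(e) $\mathrm{Corr}(U_i,V_j)=\langle u_i,R_{XY}v_j\rangle=\langle p_i,Rq_j\rangle=\rho_i\delta_{ij}$.

By (a), the non-zero eigenvalues and their eigenfunctions are the same if $R$ and $R^*$ are restricted to $F_{YY}$ and $F_{XX}$, as in HMW. The next result shows that no positive canonical correlation, and no associated weight function, is missed.

**Corollary 3.5** *Assume Condition 3.2, and choose the canonical variables of the preceding steps as in Theorem 3.4.*

(a) *If $R^*R$ has only $m<\infty$ non-zero eigenvalues, then every pair admissible at step $m+1$ has covariance zero.*

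(b) *If $\lambda_k$ is a non-zero eigenvalue, then every maximizer in $H_1\times H_2$ at step $k$ has the form given in Theorem 3.4 (b), with $q_k$ replaced by some unit eigenfunction for $\lambda_k$ that is orthogonal to $q_1,\dots,q_{k-1}$.*

The economy of the proof comes from working with $A$ and $B$ from the outset. In HMW, one summability argument gives the domain of $R$, a second gives its Hilbert-Schmidt extension, and a third gives part (a); see their Propositions 4.2, 6.1 and 6.5. Here the domain, the extension and part (a) are all read off from $R=S_XA$ and $R^*=S_YB$. As in HMW, the underlying reason for (a) is that $p_i$ and $q_i$ lie in the ranges of $R$ and $R^*$, but this no longer needs an estimate of its own.

Furthermore, since $R^*R$ is a covariance operator, neither a compactness argument for $R$ nor its singular value decomposition (their Propositions 6.3 and 6.4) is required. The orthogonality and extremal properties of the canonical variables are inherited from the principal components of $Z$. No reproducing kernel spaces or completions of the spaces of canonical variables enter.

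## 4. Proofs

**Proof of Theorem 3.4**

*Reduction to $Z$.* Bounded operators with the same matrix are equal, so (1) gives

$$R_{XY}=R_{XX}AS_Y,\qquad (S_XA)^*=S_YB. \tag{2}$$

In the first identity both sides have entries $c_{ij}$, and in the second both have entries $c_{ij}/\sqrt{\lambda_{Xi}\lambda_{Yj}}$. For $f\in F_{YY}$, the first identity yields $R_{XY}R_{YY}^{-1/2}f=S_X(S_XAf)$. Thus $R$ is defined and equal to $S_XA$ on the dense subspace $F_{YY}$, and its extension satisfies

$$R=S_XA,\qquad R^*=S_YB,\qquad R^*R=A^*R_{XX}A. \tag{3}$$

The last operator is the covariance operator of $Z=A^*X$, so the Karhunen-Loève theorem applies to $Z$, with eigenvalues $\lambda_i$ and eigenfunctions $q_i$. Since $\langle AS_Yv,X\rangle=\langle S_Yv,Z\rangle$, the first identity in (2) also reads

$$\mathrm{Cov}(\langle u,X\rangle,\langle v,Y\rangle)=\mathrm{Cov}(\langle u,X\rangle,\langle S_Yv,Z\rangle),\qquad u\in H_1,\ v\in H_2. \tag{4}$$

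*Part (a).* Define

$$u_i=Aq_i/\sqrt{\lambda_i}\in H_1,\qquad v_i=Bp_i/\sqrt{\lambda_i}\in H_2 .$$

By (3), $S_Xu_i=Rq_i/\sqrt{\lambda_i}=p_i$ and $S_Yv_i=R^*Rq_i/\lambda_i=q_i$. This proves (a), and shows that $u_i,v_i$ are the functions named in (b).

*Parts (c)-(e).* The variables $U_i=\langle u_i,X\rangle=\langle q_i,Z\rangle/\sqrt{\lambda_i}$ are the standardized principal components of $Z$, so $\mathrm{Cov}(U_i,U_j)=\delta_{ij}$. For $V_i=\langle v_i,Y\rangle$ we find

$$\mathrm{Cov}(V_i,V_j)=\langle S_Yv_i,S_Yv_j\rangle=\langle q_i,q_j\rangle=\delta_{ij},$$

and, by (4),

$$\mathrm{Cov}(U_i,V_j)=\mathrm{Cov}(U_i,\langle q_j,Z\rangle)=\sqrt{\lambda_i}\,\delta_{ij}.$$

The inner products in (c)-(e) equal these covariances, because $R_{XX}=S_X^2$, $R_{YY}=S_Y^2$ and $R_{XY}=S_XRS_Y$. It remains to identify $\sqrt{\lambda_i}$ with $\rho_i$.

*Part (b).* Suppose that $(u_i,v_i)$ has been chosen at each step $i<k$. By the preceding paragraph, $(u_k,v_k)$ is admissible at step $k$ and has covariance $\sqrt{\lambda_k}$. Let $(u,v)$ be any admissible pair, and put $q=S_Yv$. Then

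$$\|q\|^2=\mathrm{Var}\langle v,Y\rangle=1,\qquad \langle q,q_i\rangle=\mathrm{Cov}(\langle v,Y\rangle,V_i)=0\quad\text{for } i<k .$$

Using (4) with the Cauchy-Schwarz inequality, and then (A1) with Bessel's inequality,

$$\mathrm{Cov}^2(\langle u,X\rangle,\langle v,Y\rangle)\le\mathrm{Var}\langle q,Z\rangle=\sum_{i\ge k}\lambda_i\langle q,q_i\rangle^2\le\lambda_k. \tag{5}$$

Hence $\rho_k=\sqrt{\lambda_k}$, and $(u_k,v_k)$ is a maximizer. $\diamond$

**Proof of Corollary 3.5** For $k=m+1$ the sum in (5) is empty, which gives (a). For (b), a maximizer $(u,v)$ yields equality throughout (5). The last equality forces the unit vector $q=S_Yv$ into the span of those $q_i$ with $i\ge k$ and $\lambda_i=\lambda_k$. Equality in the Cauchy-Schwarz inequality, with positive covariance, gives $\langle u,X\rangle=\langle q,Z\rangle/\sqrt{\lambda_k}=\langle Aq,X\rangle/\sqrt{\lambda_k}$ almost surely. Therefore $S_Xu=S_XAq/\sqrt{\lambda_k}=Rq/\sqrt{\lambda_k}$. $\diamond$

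## Appendix

We use the Karhunen-Loève theorem in the following standard form; see Hsing and Eubank (2015, Chapter 7).

Let $W$ be a mean zero random element of a separable real Hilbert space, with $E\|W\|^2<\infty$. The non-zero eigenvalues of its covariance operator have finite multiplicities and can be arranged in a finite or infinite sequence $\mu_1\ge\mu_2\ge\dots>0$. For any corresponding orthonormal eigenfunctions $e_i$, one has $W=\sum_i\langle e_i,W\rangle e_i$ in mean square, and the scores $\langle e_i,W\rangle$ are uncorrelated with variances $\mu_i$. In particular, for every $h$,

$$\mathrm{Var}\langle h,W\rangle=\sum_i\mu_i\langle h,e_i\rangle^2. \tag{A1}$$

## References

- Baker, C.R. (1973). Joint measures and cross-covariance operators. *Trans. Amer. Math. Soc.* **186**, 273-289.
- Buenfil, J. and Lila, E. (2024). Asymmetric canonical correlation analysis of Riemannian and high-dimensional data. arXiv:2404.11781.
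- Eubank, R.L. and Hsing, T. (2008). Canonical correlation for stochastic processes. *Stochastic Process. Appl.* **118**, 1634-1661.
- He, G., Müller, H.-G. and Wang, J.-L. (2000). Extending correlation and regression from multivariate to functional data. In *Asymptotics in Statistics and Probability*, ed. M. Puri, 197-210.
- He, G., Müller, H.-G. and Wang, J.-L. (2003). Functional canonical analysis for square integrable stochastic processes. *J. Multivariate Anal.* **85**, 54-77. Results are numbered here as in the revision of May 30, 2002.
- Hotelling, H. (1936). Relations between two sets of variates. *Biometrika* **28**, 321-377.
- Hsing, T. and Eubank, R. (2015). *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators*. Chichester: Wiley.
- Huang, Q. and Renaut, R. (2015). Functional partial canonical correlation. *Bernoulli* **21**, 1047-1066.
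- Izenman, A.J. (1975). Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.* **5**, 248-264.
- Kargin, V. and Onatski, A. (2008). Curve forecasting by functional autoregression. *J. Multivariate Anal.* **99**, 2508-2526.
- King, D.B. (2015). Regularized functional canonical correlation analysis for stochastic processes. arXiv:1502.02291.
- Leurgans, S.E., Moyeed, R.A. and Silverman, B.W. (1993). Canonical correlation analysis when the data are curves. *J. Roy. Statist. Soc. B* **55**, 725-740.
- Rao, C.R. (1964). The use and interpretation of principal component analysis in applied research. *Sankhyā A* **26**, 329-358.
- Yamamoto, M. and Terada, Y. (2026). Functional multiple-set canonical correlation analysis revisited: From finite-dimensional samples to infinite-dimensional populations. arXiv:2608.22170.
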